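# Hypergraphs on Which Every Locally Extreme H-Eigenvalue Is Extreme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme H-eigenvalues of a tensor arising from an even-uniform hypergraph are the extreme values of a Rayleigh quotient, and large scale solvers seek them by local search. For a matrix, every local extremum of this quotient is global. We determine all hypergraphs for which this remains true for every choice of real edge weights and diagonal entries. They are assembled from bridges and blown-up graphs, and they can be recognized in polynomial time. Equivalently, they are the hypergraphs on which the Laplacian matrix of the clique expansion decides whether a weighted Laplacian tensor is positive semidefinite. The class contains all test families of Chang, Chen, and Qi except the grids. For the unweighted Laplacian tensor of a large grid with $n$ vertices, we construct $2^{\Omega(n)}$ local maximizers whose values lie a constant below the largest H-eigenvalue.

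## 1. Introduction

A uniform hypergraph can be studied through its adjacency tensor [4] and its Laplacian and signless Laplacian tensors [17]. When the order is even, the smallest and largest H-eigenvalues of these tensors are the minimum and maximum of a Rayleigh quotient [16].

For some structured problems, these values can be computed reliably. The largest H-eigenvalue of a nonnegative tensor is governed by Perron–Frobenius theory [7] and is found by iterations of power type [15]. Hu et al. [10] studied the Laplacian H-eigenvalues of cored hypergraphs, in which every edge has a vertex of degree one. Khan and Fan [11, 12] reduced extreme H-eigenvalues of blown-up graphs to matrix eigenvalues. Chen et al. [3] treated a class of structured tensors by semidefinite programming. Fan et al. [6] analyzed eigenvectors for the least H-eigenvalue of hypergraphs with cut vertices. These works concern global extremizers.

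For general large hypergraphs one uses local search. Chang, Chen, and Qi [2] proposed the algorithm CEST, and proved that a random start reaches the extreme eigenvalue with positive probability. Their observed success rates vary widely. They report 100% on a squid, 65% on a grid, 8% on a sunflower, and 4% on a blow-up of the Petersen graph. These figures do not tell us whether the failed runs were merely slow or were caught by a spurious local extremum, that is, one which is not global.

An ordinary graph has no spurious local extrema, whatever weights it carries. Which hypergraphs share this property?

Landscape results are known for orthogonally decomposable tensors [1] and random overcomplete tensors [9]. Lasserre [13] gave algebraic conditions under which a given form has no spurious local minima. These results concern the Euclidean normalization, and hence Z-eigenvalues. We know of no earlier work on the question above.

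In this paper, we answer it completely for every even order. The property holds exactly when the edges can be divided into bridges and separating blow-ups of graphs. We also solve the version in which all edge weights have the Perron–Frobenius sign. It follows that the two lowest success rates quoted above occur on problems with no spurious local extremum. Large grids behave in the opposite way: even their unweighted Laplacian tensors have exponentially many.

Section 2 gives the definitions and the main theorem. Sufficiency of the structural condition is proved in Section 3, and necessity in Section 4. Section 5 treats the test hypergraphs of [2], and Section 6 concludes. One estimate for grids is deferred to the Appendix.

## 2. Preliminary on tensors supported by a hypergraph

Throughout, $k$ is even and $G=(V,E)$ is a $k$-uniform hypergraph with $V=\{1,\dots,n\}$ and no repeated edges. For $U\subseteq V$ we write $x^U=\prod_{i\in U}x_i$. The entrywise product is denoted by $*$.

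A *tensor on $G$* is a symmetric tensor $\mathcal T$ with

$$\mathcal Tx^k=\sum_{i\in V}a_ix_i^k-k\sum_{e\in E}w_ex^e,\qquad a_i,w_e\in\mathbb R. \tag{2.1}$$

Examples are the adjacency tensor $\mathcal A$, the Laplacian tensor $\mathcal L$, and the signless Laplacian tensor $\mathcal Q$. For $\mathcal L$, we have $w_e=1$, and $a_i$ is the degree $d(i)$. The H-eigenvectors and H-eigenvalues of $\mathcal T$ are the stationary points and stationary values of

$$f(x)=\frac{\mathcal Tx^k}{\sum_i x_i^k},\qquad x\ne0.$$

**Definition 2.1 (Benign hypergraph).** $G$ is *benign* if, for every tensor on $G$, every local minimizer of $f$ is a global minimizer.

Replacing $\mathcal T$ by $-\mathcal T$ gives the same statement for maximizers. Call $x\neq0$ a *touching point* of a form $F$ if $F(x)=0$ and $F\ge0$ near $x$. By shifting the diagonal, $G$ is benign if and only if every form (2.1) with a touching point is nonnegative on $\mathbb R^n$.

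The *components* of an edge set $H\subseteq E$ are the vertex sets of the connected components of $(V,H)$, including isolated vertices.

**Definition 2.2 (Bridge and blow-up).** An edge $e\in H$ is a *bridge* of $H$ if it meets at least two components of $H-e$.

A *blow-up* in $G$ is a set $\Gamma\subseteq E$ with a family of disjoint $k/2$-sets, called *half edges*, such that each edge of $\Gamma$ is a union of two half edges and each half edge is used. We regard $\Gamma$ as a simple graph on its half edges. It is *separating* if no component of $E\setminus\Gamma$ meets two of its half edges.

Blow-ups are the generalized powers of Khan and Fan [11]. Half edges of different blow-ups may overlap.

For an edge $e$ and a nonempty set $U\subseteq V$, put

$$\ell_e(x)=\sum_{i\in e}x_i^k-kx^e,\qquad q_U(\xi)=\min_{c\in\mathbb R}\sum_{i\in U}(\xi_i-c)^2 .$$

Then $\sum w_e\ell_e$ is the form of the weighted Laplacian tensor. Since $kq_e(\xi)=\sum_{\{i,j\}\subseteq e}(\xi_i-\xi_j)^2$, the form $k\sum w_eq_e$ belongs to the Laplacian matrix of the weighted clique expansion. Direct expansion gives

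$$\ell_e(\mathbf 1+\xi)=\frac{k^2}{2}q_e(\xi)+O(\|\xi\|^3). \tag{2.2}$$

Thus the matrix is positive semidefinite whenever the tensor is.

**Theorem 2.3.** The following assertions are equivalent.

(i) $G$ is benign.

(ii) For every $w\in\mathbb R^E$, if $\sum w_eq_e\ge0$ on $\mathbb R^n$, then $\sum w_e\ell_e\ge0$ on $\mathbb R^n$.

(iii) $E$ is a disjoint union $E_0\cup\Gamma_1\cup\dots\cup\Gamma_r$, with $r\ge0$, where $E_0$ consists of bridges of $E$ and each $\Gamma_j$ is a separating blow-up.

For $k=2$, the whole graph is a separating blow-up, and we recover the matrix case.

## 3. Bridges and separating blow-ups are benign

The main difficulty is that a local minimizer may have zero entries, in whose directions the Hessian can vanish.

### 3.1. Zero entries of a local minimizer

Let $x$ be a touching point of a form $F$ of type (2.1). Put $Z=\{i:x_i=0\}$ and $S=V\setminus Z$. For $Y\subseteq Z$, define

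$$c_Y(x)=\sum_{e:\ e\cap Z=Y}w_ex^{e\setminus Y}.$$

The first two lemmas hold for every $G$.

**Lemma 3.1.** If $0<|Y|<k$, then $c_Y(x)=0$.

*Proof.* Take an inclusion-minimal counterexample $Y$, and replace the zeros in $Y$ by $\pm\varepsilon$. Then $F$ becomes $\pm kc_Y(x)\varepsilon^{|Y|}+O(\varepsilon^k)$, and either sign can be achieved. This contradicts $F\ge0$ near $x$. ∎

Every zero of $F$ sufficiently near $x$ is again a touching point, so the lemma applies there too. The next lemma is the standard certificate by arithmetic-geometric forms; see [18].

**Lemma 3.2.** Let $P(z)=\sum a_iz_i^k-\sum_\alpha b_\alpha z^\alpha$ be a form of degree $k$. Suppose that $y$ has no zero entry, $\nabla P(y)=0$, and $b_\alpha y^\alpha\ge0$ for all $\alpha$. Then $P\ge0$.

*Proof.* Stationarity gives $ka_iy_i^k=\sum_\alpha\alpha_ib_\alpha y^\alpha$. With $u_i=z_i/y_i$, we obtain

$$P(z)=\sum_\alpha b_\alpha y^\alpha\Big(\sum_i\frac{\alpha_i}{k}u_i^k-u^\alpha\Big)\ge0.\qquad∎$$

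For the rest of this section, assume (iii). This condition survives the deletion of edges, and the splitting of a blow-up into its connected components. So we may assume that all $w_e\neq0$ and that all $\Gamma_j$ are connected.

For a half edge $B$ of $\Gamma_j$, let $U_{jB}$ be the union of the components of $E\setminus\Gamma_j$ that meet $B$. It contains $B$ and misses the other half edges of $\Gamma_j$. Every edge outside $\Gamma_j$ is contained in $U_{jB}$ or disjoint from it.

**Lemma 3.3.** We have $w_ex^e\ge0$ for $e\in E_0$. Every edge of $E_0$, and every half edge, is contained in $S$ or in $Z$.

*Proof.* Let $e\in E_0$, and let $K$ be a component of $E-e$ that meets $e$. Multiply the entries of $x$ in $K$ by $\tau^{1/k}$. For some constants $A$ and $C$, the value of $F$ becomes

$$A\tau+C-kw_ex^e\tau^{|e\cap K|/k},\qquad 0<|e\cap K|<k.$$

This has a local minimum at $\tau=1$, so it is not strictly concave. Hence $w_ex^e\ge0$.

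Suppose that $Y=e\cap Z$ is a nonempty proper subset of $e$. The displayed function is then affine, and hence identically zero. So the scaled points are touching points for $\tau$ near 1.

By Lemma 3.1, some other edge $e'$ has $e'\cap Z=Y$. Therefore $Y$ and all such $e'$ lie in one component of $E-e$. Choose a different component meeting $e$ as $K$. The scaling changes exactly one term of $c_Y$, which contradicts Lemma 3.1.

Now let $B$ be a half edge of $\Gamma_j$, and suppose that $Y=B\cap Z$ has $0<|Y|<k/2$. Take $e=B\cup B'\in\Gamma_j$. This is the only edge that meets both $B$ and $U_{jB'}$. If $B'$ met $Z$, then $c_{e\cap Z}(x)$ would consist of one nonzero term. Hence $B'\subseteq S$.

Multiply the entries in $U_{jB'}$ by $1+\delta$. Since $\nabla F(x)=0$, the value of $F$ is $O(\delta^2)$. The coefficients $c_{Y'}$ with $\emptyset\ne Y'\subsetneq Y$ remain zero. If we also replace the zeros in $Y$ by $\varepsilon$, the value is

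$$-kw_ex^{e\setminus Y}\big((1+\delta)^{k/2}-1\big)\varepsilon^{|Y|}+O(\delta^2+\varepsilon^k).$$

Take $\delta=\pm\varepsilon^{k/2}$. Since $|Y|<k/2$, the first term dominates, and it is negative for one choice of sign. This is a contradiction. ∎

### 3.2. From local to global optimality

A *cluster* is a component of the hypergraph on $V$ formed by $E_0$ and all half edges. By Lemma 3.3, each cluster lies in $S$ or in $Z$. Let $K(B)$ be the cluster containing the half edge $B$.

Form a bipartite multigraph whose nodes are the clusters and the blow-ups. For each half edge $B$ of $\Gamma_j$, it has an arc $(j,B)$ joining $\Gamma_j$ to $K(B)$.

**Lemma 3.4.** This multigraph is a forest.

*Proof.* Fix an arc $(j,B)$. Every cluster, and every $\Gamma_i$ with $i\neq j$, lies inside $U_{jB}$ or is disjoint from it. Count $\Gamma_j$ as an outside node. Then $(j,B)$ is the only arc between inside and outside nodes, so it is on no cycle. ∎

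**Theorem 3.5.** Assertion (iii) implies assertion (i).

*Proof.* For every arc $(j,B)$, put

$$h_{jB}=\sum_{B':\,B\cup B'\in\Gamma_j}w_{B\cup B'}x^{B'},\qquad 
\mu_{jB}=\begin{cases}kh_{jB}/(2x^B),&B\subseteq S,\\0,&B\subseteq Z.\end{cases}$$

Define

$$\Phi_j(p)=\sum_B\mu_{jB}p_B^2-k\sum_{B\cup B'\in\Gamma_j}w_{B\cup B'}p_Bp_{B'},$$

$$F_K(z)=\sum_{i\in K}a_iz_i^k-k\sum_{e\in E_0,\ e\subseteq K}w_ez^e-\sum_{(j,B):\,B\subseteq K}\mu_{jB}(z^B)^2 .$$

Let $\pi_j(z)$ be the vector $(z^B)$ indexed by the half edges of $\Gamma_j$. Then

$$F(z)=\sum_KF_K(z)+\sum_j\Phi_j(\pi_j(z)). \tag{3.1}$$

At $\pi_j(x)$, the derivative $\partial\Phi_j/\partial p_B$ is zero for $B\subseteq S$ and equals $-kh_{jB}$ for $B\subseteq Z$. By Euler's identity, $\Phi_j(\pi_j(x))=0$. Since $\nabla F(x)=0$, each cluster $K\subseteq S$ has $\nabla F_K(x)=0$, and hence $F_K(x)=0$. For a half edge $B\subseteq Z$, Lemmas 3.1 and 3.3 give

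$$\sum_jh_{jB}=c_B(x)=0, \tag{3.2}$$

where the sum is over the blow-ups having $B$ as a half edge.

Take any $z\in\mathbb R^n$, and any real vectors $p_j$ such that $(p_j)_B=z^B$ whenever $B\subseteq Z$. We claim that

$$\sum_{K\subseteq Z}F_K(z)+\sum_j\Phi_j(p_j)\ge0. \tag{3.3}$$

By Lemma 3.4, there are numbers $\tau_K$ and $\sigma_j$ such that, on every arc,

$$\tau_{K(B)}-\sigma_j=\begin{cases}(p_j)_B/x^B,&B\subseteq S,\\0,&B\subseteq Z.\end{cases}$$

For small $\varepsilon>0$, set $y=(1+\varepsilon\tau_K)^{2/k}x$ on each cluster $K\subseteq S$, and $y=\varepsilon^{2/k}z$ on $Z$. Then $\pi_j(y)=(1+\varepsilon\sigma_j)\pi_j(x)+\varepsilon p_j$, so

$$\Phi_j(\pi_j(y))=\varepsilon^2\Phi_j(p_j)-k\varepsilon\sum_{B\subseteq Z}(1+\varepsilon\tau_{K(B)})h_{jB}z^B .$$

On summing over $j$, the last terms cancel by (3.2). Hence $F(y)$ is $\varepsilon^2$ times the left side of (3.3). Since $y\to x$ as $\varepsilon\to0$, the claim follows.

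In (3.3), take $z=0$ and let a single entry $(p_j)_B$ with $B\subseteq S$ be nonzero. This gives $\mu_{jB}\ge0$. Lemmas 3.2 and 3.3 now show that $F_K\ge0$ for every $K\subseteq S$. Finally, (3.3) with $p_j=\pi_j(z)$ shows that the remaining terms of (3.1) have a nonnegative sum. Thus $F\ge0$. ∎

## 4. The structure of a benign hypergraph

We first derive (ii). Testing (ii) on suitable vectors restricts how edges can meet, and these restrictions lead to (iii).

### 4.1. From the matrix to the tensor

**Lemma 4.1.** Assertion (i) implies assertion (ii).

*Proof.* Suppose that $\sum w_eq_e\ge0$, and let $\varepsilon>0$. On each component of $E$, the form $\sum(w_e+\varepsilon)q_e$ is positive definite modulo constants. By (2.2) and homogeneity on each component, $\mathbf 1$ is a touching point of $\sum(w_e+\varepsilon)\ell_e$. This form is therefore nonnegative. Let $\varepsilon\to0$. ∎

Assume (ii) in Lemmas 4.2–4.7.

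**Lemma 4.2.** Let $H\subseteq E$. Suppose that $\sum w_eq_e(\xi)\ge0$ whenever $\xi$ is constant on each component of $H$. Then $\sum w_e\ell_e(x)\ge0$ whenever $\ell_h(x)=0$ for all $h\in H$.

*Proof.* Work modulo the vectors that are constant on each component of $E$. For $\varepsilon>0$, the form $\sum(w_e+\varepsilon)q_e$ is positive definite on the kernel of $\sum_{h\in H}q_h$. By compactness (Finsler's lemma), adding a large multiple of $\sum_{h\in H}q_h$ makes it nonnegative everywhere. Apply (ii), evaluate at $x$, and let $\varepsilon\to0$. ∎

We identify vertex sets with vectors over $\mathbb F_2$, and write $\langle H\rangle$ for the span of $H$. By linear duality, if $e\notin\langle H\rangle$, there is $s\in\{\pm1\}^n$ with

$$s^h=1\quad(h\in H),\qquad s^e=-1. \tag{4.1}$$

**Lemma 4.3.** If an edge $e$ lies in one component of $H$, then $e\in\langle H\rangle$.

*Proof.* Otherwise, apply Lemma 4.2 to $-q_e$ and the vector $s$ in (4.1). This gives $-2k\ge0$. ∎

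**Lemma 4.4.** Suppose that edges $e$ and $g$ meet the same components of $H$, that $e+g\in\langle H\rangle$, and that $e\notin\langle H\rangle$. Then $|e\cap K|=|g\cap K|$ for every component $K$ of $H$.

*Proof.* Otherwise $\rho=\max|e\cap K|/|g\cap K|>1$, where $K$ ranges over the components met by $g$. By the definition of $q$, we have $q_e\le\rho q_g$ on vectors constant on the components of $H$.

Let $U$ be the union of the components attaining $\rho$, and put $b=|g\cap U|$. Choose $s$ as in (4.1), so that also $s^g=-1$. Let $x=ts$ on $U$ and $x=s$ elsewhere. Lemma 4.2 gives

$$0\le\rho\ell_g(x)-\ell_e(x)=k(\rho-1+\rho t^b-t^{\rho b}),$$

which fails for large $t$. ∎

The next lemma explains why the number $k/2$ appears.

**Lemma 4.5.** Suppose that edges $e$ and $g$ have equally many vertices in each component of $H$. If a component $K$ has $e\cap K\ne g\cap K$, then $|e\cap K|\in\{k/2,k\}$.

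*Proof.* Put $b=|e\cap K|\ge1$, and suppose that $m=k-b>0$. Let $H_K$ be the set of edges of $H$ in $K$, and define

$$Q=\sum_{h\in H_K}q_h,\qquad \varphi(\xi)=\sum_{i\in e\cap K}\xi_i-\sum_{i\in g\cap K}\xi_i .$$

On $\mathbb R^K$, the kernel of $Q$ consists of the constants, and $\varphi$ is a nonzero functional vanishing on them. So $\kappa=\max\varphi^2/Q$ is finite, positive, and attained.

Let $\xi$ be constant on each of the other components of $H$. Write $\delta_e$ for its mean on $e\cap K$ minus its mean on $e\setminus K$. Then

$$q_e=q_{e\cap K}+q_{e\setminus K}+\frac{bm}{k}\delta_e^2,$$

and similarly for $g$. Here $q_{e\setminus K}=q_{g\setminus K}$ and $\delta_e=\delta_g+\varphi/b$, while $q_{e\cap K}$ is bounded by a multiple of $Q$. Using $\delta_e^2\le(1+\varepsilon)\delta_g^2+(1+1/\varepsilon)\varphi^2/b^2$, we obtain

$$q_e\le(1+\varepsilon)q_g+\Big(\frac{m\kappa}{kb\varepsilon}+C\Big)Q,$$

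with $C$ independent of $\varepsilon>0$ and $\xi$. Lemma 4.2, applied to $H\setminus H_K$, yields

$$\ell_e(x)-\ell_g(x)\le\varepsilon\ell_g(x)+\Big(\frac{m\kappa}{kb\varepsilon}+C\Big)\sum_{h\in H_K}\ell_h(x) \tag{4.2}$$

for every $x$ that is constant outside $K$.

Fix $p>0$. Scale a maximizer of $\varphi^2/Q$ to obtain $\xi\in\mathbb R^K$ with $\kappa Q(\xi)=\varphi(\xi)^2$ and $\varphi(\xi)=b(1-p)/m$. Let $x=\mathbf 1+\varepsilon\xi$ on $K$, and $x=p^{1/m}$ elsewhere. With $\psi(p)=mp^{k/m}+b-kp$, we have

$$\ell_e(x)=\psi(p)+k\varepsilon(1-p)\sum_{i\in e\cap K}\xi_i+O(\varepsilon^2),$$

and similarly for $g$. Divide (4.2) by $\varepsilon$, use (2.2), and let $\varepsilon\to0$. We get $k(1-p)\varphi\le\psi(p)+\frac{km}{2b}\varphi^2$, that is,

$$\psi(p)\ge\frac{kb}{2m}(1-p)^2\qquad\text{for all }p>0.$$

The two sides agree to second order at $p=1$. Hence $\psi'''(1)=\frac{kb}{m}\big(\frac km-2\big)$ must vanish, and $m=k/2$. ∎

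### 4.2. Circuits and blow-ups

A *circuit* is a minimal nonempty set of edges whose sum over $\mathbb F_2$ is zero. A circuit $C$ has at least three edges and connects the set $V(C)$ that it covers. Each vertex of $V(C)$ lies in at least two of its edges.

**Lemma 4.6.** Every circuit $C$ is a blow-up of a cycle. Its half edges are the nonempty intersections of two distinct edges of $C$.

*Proof.* We consider only components inside $V(C)$.

First, $C$ has no bridge. Otherwise, choose a bridge $e$ and a component $K$ of $C-e$ with $|K|$ minimal. Every component of $C-e$ contains an edge. So the set $C'$ consisting of $e$ and the edges of $C$ in $K$ is a proper subset of $C$, and is independent. Take $g\in C'-e$. By Lemma 4.3, $g$ is a bridge of $C'$, so it meets a component $K'$ of $C'-g$ that is disjoint from $e$. Then $K'\subseteq K\setminus e$ is also a component of $C-g$. This contradicts minimality.

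Now fix $e\in C$. For any $g\in C-e$, put $H=C-e-g$. Neither edge is a bridge, so both meet every component of $H$. Also $e+g\in\langle H\rangle$ and $e\notin\langle H\rangle$. By Lemmas 4.3 and 4.4, there are at least two components, and $e$ and $g$ have equally many vertices in each.

Call a component *large* if it contains an edge of $H$. There is at least one. In a large component $K$, the edges of $H$ sum to $(e+g)\cap K$, which is nonzero because $H$ is independent. Lemma 4.5 gives

$$|e\cap K|=k/2\qquad\text{for every large component }K. \tag{4.3}$$

Let $A$ be any set $e\cap K$ arising in this way. Choose the pair $(g,K)$ producing $A$ with $|K|$ minimal, and let $g'$ be an edge of $H$ in $K$. In $C-e-g'$, the edge $g$ and all of $V(C)\setminus K$ lie in one large component $K'$. By (4.3), $e\cap K'=e\setminus A$.

Any other large component of $C-e-g'$ would meet $e$ in $A$ and lie in $K\setminus g$, contrary to minimality. Hence the vertices of $A$ are isolated in $C-e-g'$. They belong to $e$ and $g'$ and to no other edge of $C$.

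The same argument applies to $e\setminus A=e\cap K'$. The edge obtained differs from $g'$, since $g'\ne e$. Thus every edge of $C$ splits into two halves, each shared with exactly one other edge. Since $C$ is connected, it is a blow-up of a cycle. ∎

**Lemma 4.7.** Let $\Gamma$ be inclusion-maximal among the 2-connected blow-ups with at least three half edges. Then $\Gamma$ is separating.

*Proof.* Suppose not. Take a shortest sequence $g_1,\dots,g_l$ of edges outside $\Gamma$ such that consecutive edges intersect, $g_1$ meets a half edge $B$, and $g_l$ meets a half edge $B'\ne B$. Put $R=\{g_1,\dots,g_l\}$ and $U=\bigcup_i g_i$.

Choose a cycle $C\subseteq\Gamma$ through $B$ and $B'$, and let $e,g$ be its edges at $B$. The only component of $(C-e-g)\cup R$ that is not a single vertex is $K=(V(C)\setminus B)\cup U$. We have $e\setminus K=g\setminus K$ and

$$|e\cap K|=k/2+|B\cap U|>k/2.$$

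Lemma 4.5 forces $B\subseteq U$. In the same way, $B'\subseteq U$. If $l=1$, then $g_1=B\cup B'$ can be added to $\Gamma$, a contradiction.

Let $l\ge2$. By minimality, $U$ meets no third half edge. Choose a path $P\subseteq C$ from $B$ to $B'$ with at least two edges. Its first edge $h$ lies in one component of $(P-h)\cup R$. By Lemma 4.3, there is a circuit $C'$ with $h\in C'\subseteq P\cup R$. The inner half edges of $P$ miss $U$, so parity forces $P\subseteq C'$.

By Lemma 4.6, $C'$ is a blow-up of a cycle. Its half edges include the inner half edges of $P$, and therefore also $B$ and $B'$. So $C'\setminus P$ is a blown-up path from $B$ to $B'$. Its inner half edges lie in $U\setminus(B\cup B')$, which misses $V(\Gamma)$. Adding this path to $\Gamma$ preserves 2-connectivity, a contradiction. ∎

**Theorem 4.8.** Assertion (ii) implies assertion (iii).

*Proof.* By Lemma 4.3, an edge that is not a bridge lies in a circuit. By Lemmas 4.6 and 4.7, it lies in a maximal 2-connected blow-up $\Gamma$, and $\Gamma$ is separating. It remains to show that distinct maximal blow-ups share no edge.

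Suppose that a circuit $C$ has edges both in and outside $\Gamma$. Let $K$ be a component of $E\setminus\Gamma$ containing an edge of $C\setminus\Gamma$. The sum of the edges of $C\setminus\Gamma$ in $K$ is contained in $K\cap V(\Gamma)$, so it has at most $k/2$ vertices. But a nonempty proper subset of a blown-up cycle has a sum with at least $k$ vertices. So no such circuit exists.

Any two edges of a 2-connected blow-up lie on a common cycle, which is a circuit. Hence two maximal blow-ups that share an edge coincide. ∎

This completes the proof of Theorem 2.3.

**Corollary 4.9.** Benign hypergraphs can be recognized in polynomial time. If no two edges of $G$ share exactly $k/2$ vertices, then $G$ is benign if and only if every edge is a bridge.

*Proof.* In a benign hypergraph, the blow-ups just found are the components with more than one element of the binary matroid on $E$. These components are computed by Gaussian elimination. It then suffices to check that each is a separating blow-up, with the nonempty pairwise intersections as half edges, and that all other edges are bridges. The second statement follows from Theorem 2.3 and Lemmas 4.3 and 4.6. ∎

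### 4.3. Positive weights

The case $w_e>0$ covers the maximization of weighted adjacency and signless Laplacian tensors. After a change of signs, it also covers the maximization of weighted Laplacian tensors of odd-bipartite hypergraphs. Perron–Frobenius theory controls the nonnegative orthant here, but a random start need not lie in it.

**Theorem 4.10.** Let $G$ be connected. Every local minimizer is global for all tensors (2.1) with positive weights $w_e$ if and only if $\langle H\rangle=\langle E\rangle$ for every $H\subseteq E$ that connects $V$.

*Proof.* Suppose that $H$ connects $V$ and $e\notin\langle H\rangle$. Take $s$ as in (4.1). Put $v_g=1$ if $s^g=1$, and $v_g=-\varepsilon$ otherwise. The form $F(z)=\sum_gv_g\ell_g(s*z)$ has positive weights $v_gs^g$. For small $\varepsilon$, the form $\sum v_gq_g$ is positive definite modulo constants, so $s$ is a touching point of $F$. However, $F(\mathbf 1)<0$.

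Conversely, assume the span condition, and let $x$ be a touching point of a form $F$ with positive weights. Let $s$ be its sign vector, with $s_i=1$ on $Z$. Put $H=\{e:s^e=1\}$, and let $K$ be a component of $H$. Call an edge *crossing* if it meets both $K$ and $V\setminus K$. Such an edge has $s^e=-1$.

Multiply the entries in $K$ by $\tau^{1/k}$. The value of $F$ becomes

$$A\tau+C+k\sum_{e\text{ crossing}}w_e|x^e|\tau^{|e\cap K|/k}.$$

This concave function has a local minimum at 1. So it is constant, and $x^e=0$ for all crossing edges.

If $e$ is crossing, then $Y=e\cap Z$ satisfies $0<|Y|<k$. By Lemma 3.1, $c_Y$ vanishes at the scaled points for all $\tau$ near 1. The terms of $c_Y$ with the same power of $\tau$ as the term of $e$ come from edges $e'$ with $|e'\cap K|=|e\cap K|$. These edges are all crossing, so their terms are all negative. This is impossible.

Hence no edge is crossing, and $H$ connects $V$. The span condition gives $s^e=1$ for all $e$. Now every term of every $c_Y$ is positive. By Lemma 3.1 and connectivity, $Z=\emptyset$. Lemma 3.2 gives $F\ge0$. ∎

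This class is strictly larger than the class of connected benign hypergraphs. Take the ten edges of $K_5$ as vertices, and its five stars as edges. A connecting set contains at least four stars, and any four span the fifth. But this 4-uniform hypergraph is not benign, by Corollary 4.9.

## 5. The test hypergraphs

We now consider the five families used in [2, Section 6].

### 5.1. Benign families

**Squids, sunflowers, and icosahedra.** Every edge in these hypergraphs has a vertex of degree one, and is therefore a bridge. So they are benign, as are all even-uniform cored hypergraphs and hypertrees.

**Blow-ups of the Petersen graph.** The whole edge set is a separating blow-up, so these are benign for every even order.

In particular, the success rates of 8% and 4% quoted in Section 1 cannot be attributed to spurious local extrema.

### 5.2. Grids

Let $G_N$ have vertex set $\{0,\dots,N\}^2$, with the $N^2$ unit squares as edges. Thus $k=4$ and $n=(N+1)^2$. The grids in [2] are those where $N$ is a power of two.

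For every set $D$ of squares, there is a sign vector $s$ such that $s^e=1$ exactly for $e\in D$. Indeed, we may choose the signs on the bottom row and left column freely, and then fix the upper right corners row by row. So the squares are independent over $\mathbb F_2$. An interior square is not a bridge, and Lemma 4.3 shows that $G_N$ is not benign for $N\ge3$.

This only provides some weighted tensor with a spurious extremum. We now treat the unweighted tensor $\mathcal L(G_N)$. For $s$ as above,

$$\mathcal L(s*y)^4=F_D(y):=\sum_id(i)y_i^4+4\sum_{e\notin D}y^e-4\sum_{e\in D}y^e .$$

We call the squares in $D$ *defects*. The construction is suggested by the stability of isolated defects in plaquette spin models [8]. Here the entries are continuous, so we must exclude the possibility that a defect disappears by sending one entry through zero. Distances are measured in the maximum norm.

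**Lemma 5.1.** There is an absolute integer constant $R$ with the following property. Let $D$ be a nonempty set of squares at distance at least $R$ from each other and from the boundary. Then every maximizer of $F_D$ on $\{y\ge0:\sum y_i^4=1\}$ is strictly positive.

*Proof.* See the Appendix. ∎

**Theorem 5.2.** There are constants $c,\gamma>0$ such that, for all large $N$, the Rayleigh quotient of $\mathcal L(G_N)$ has at least $2^{cn}$ local maximizers with pairwise different sets $\{e:x^e>0\}$. All of their values are at most $\lambda^H_{\max}(\mathcal L(G_N))-\gamma$.

*Proof.* Partition the squares into rectangles with side lengths between $2R+2$ and $4R+4$. There are at least $N^2/(4R+4)^2$ rectangles. In each one, choose one defect, with lower left corner at offset $(R,R)$ or $(R+1,R)$. This gives at least $2^{cn}$ sets $D$.

For each $D$, let $y$ be a maximizer from Lemma 5.1. Then $s*y$ maximizes $f$ over an open orthant, so it is a local maximizer. Its squares with positive product are exactly those of $D$.

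Since $d(i)\le4$, we have

$$8\sum_iy_i^4-F_D(y)\ge\sum_{e\notin D}\ell_e(y)+\sum_{e\in D}\sum_{i\in e}y_i^4\qquad(y\ge0).$$

Consider the terms on the right that belong to one rectangle $P$. If they all vanish, then $y$ is constant on $P$ and zero on its defect, and so it is zero on $P$. There are finitely many shapes and defect positions. By compactness, these terms sum to at least $2\gamma\sum_{i\in P}y_i^4$ for an absolute $\gamma>0$. Hence $f(s*y)\le8-2\gamma$.

On the other hand,

$$\lambda^H_{\max}(\mathcal L(G_N))\ge\frac{F_\emptyset(\mathbf 1)}{n}=\frac{8N^2}{(N+1)^2}\ge8-\gamma$$

for large $N$. ∎

For comparison, the Perron–Frobenius theorem [7] and the sign count above give exactly $2^{2N+1}$ global maximizers on the unit sphere. Our constant $R$ is large, so Theorem 5.2 does not decide what happens for the sizes $N=8$ and $N=16$ tested in [2].

## 6. Conclusion

On an even-uniform hypergraph, local and global optimality agree for all weighted H-eigenvalue problems exactly when the edges divide into bridges and separating blow-ups. This condition can be checked in polynomial time before a solver is run. When it holds, every non-extreme eigenvector has better points arbitrarily close to it. Large grids show that, outside this class, even an unweighted odd-bipartite problem can have exponentially many spurious local maximizers.

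## Appendix

We prove Lemma 5.1. The argument adapts Moser's logarithmic test function [14] and the Courant–Lebesgue choice of a circle [5]. Put $R=2M+3$, where the integer $M\ge2$ is chosen below.

Let $y$ be a maximizer and $\lambda=F_D(y)$. The arithmetic-geometric mean inequality gives $\lambda\le8$. The indicator of a square adjacent to a defect gives $\lambda\ge5$.

**Positivity away from the defects.** Let $W$ be the set of vertices in no defect. Since $R\ge5$, the squares contained in $W$ cover and connect $W$. Suppose that one of them has both zero and positive entries. Raising its zeros to $\varepsilon$ increases $F_D$ by at least a constant times $\varepsilon^3$, and increases $\sum y_i^4$ by $O(\varepsilon^4)$. This is impossible.

So $y$ is positive on $W$ or zero on $W$. The latter would give $\lambda\le4$. Hence $y>0$ on $W$.

Suppose now that $y_v=0$ for a vertex $v$ of a defect $e_0$. Let $e_1,e_2,e_3$ be the other squares at $v$. Optimality gives $\partial F_D/\partial y_v\le0$, that is,

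$$y^{e_0-v}\ge y^{e_1-v}+y^{e_2-v}+y^{e_3-v}>0. \tag{A.1}$$

The strict inequality holds because the square opposite $e_0$ has its other three vertices in $W$. So $v$ is the only zero in $e_0$.

Move $v$ to the origin, and let $E'$ be the set of squares that avoid it. For $0<|i|\le2M$, we have $y_i>0$ and

$$\sum_{e\in E',\ e\ni i}y^e=(\lambda-4)y_i^4. \tag{A.2}$$

These equations are invariant under quarter turns. We show that $y$ is nearly invariant near the origin, which will contradict (A.1).

**An energy bound.** For $e\in E'$ inside $[-2M,2M]^2$ and $i\in e$, put $u_{ei}=\log(y^e/y_i^4)$. There are at most $64M^2$ such pairs. We have $\sum_{i\in e}u_{ei}=0$, and $u_{ei}\le\log4$ by (A.2). Hence $u_{ei}\ge-3\log4$, and Taylor's theorem gives

$$\exp(u_{ei})-1\ge u_{ei}+u_{ei}^2/128 .$$

For $0<|i|<2M$, equation (A.2) shows that $\sum_{e\ni i}(\exp(u_{ei})-1)$ is at most the number of squares containing both $i$ and the origin. These numbers sum to 12. With $\phi_i=\min\{1,\max\{0,2-|i|/M\}\}$, it follows that

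$$\sum_{e,i}\phi_i^2u_{ei}+\frac{I}{128}\le12,\qquad\text{where } I=\sum_{e,i}\phi_i^2u_{ei}^2 .$$

Let $\phi_e=\min_{i\in e}\phi_i$. Then $0\le\phi_i^2-\phi_e^2\le2\phi_i/M$ for $i\in e$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{e,i}\phi_i^2u_{ei}\Big|=\Big|\sum_{e,i}(\phi_i^2-\phi_e^2)u_{ei}\Big|\le\frac2M\sum_{e,i}\phi_i|u_{ei}|\le16\sqrt I .$$

Thus $I/128\le12+16\sqrt I$, and $I$ is bounded by an absolute constant.

**A ring with small oscillation.** For $1\le r\le M$, let $\omega_r$ be the oscillation of $\log y$ on the ring $\{|i|=r\}$, which is a lattice cycle of length $8r$. Two consecutive vertices $i,j$ of this ring lie in a square $e\in E'$ inside $[-2M,2M]^2$, and

$$(\log y_i-\log y_j)^2=\frac{(u_{ei}-u_{ej})^2}{16}\le\frac{u_{ei}^2+u_{ej}^2}{8}.$$

Each pair $(e,i)$ is used at most twice. By the Cauchy–Schwarz inequality on each ring,

$$\sum_{r=1}^M\frac{\omega_r^2}{8r}\le I .$$

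Since the harmonic series diverges, we can fix an absolute $M$ such that some $r\le M$ must have $\omega_r\le1/3$.

**Comparison with rotations.** Let $y'$ be a rotation of $y$ about the origin by a multiple of a quarter turn. It also satisfies (A.2). Put $t=\max_{0<|i|\le r}y_i/y_i'$, and choose a maximizing vertex $i$ with $|i|$ largest.

Suppose that $|i|<r$. Every $e\in E'$ containing $i$ has $y^e\le t^4(y')^e$, and (A.2) forces equality for each of them. So all their vertices attain $t$. One of these vertices has larger norm than $i$, a contradiction.

Hence $|i|=r$, and $t\le\exp(1/3)$. Applying this to the three nontrivial rotations gives

$$y^{e_0-v}\le\exp(1)\,y^{e_m-v},\qquad m=1,2,3.$$

Since $\exp(1)<3$, this contradicts (A.1). Therefore $y$ is strictly positive. ∎
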